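# A conditional computational threshold at the elbow of periodic deconvolution

Claude

*Autonomous unpublished manuscript*

**Summary.** A periodic function in a Besov ball $B^s_{\pi,r}$, with $\pi<\infty$ and $s\ge1/\pi$, is convolved with a known kernel and observed in white noise. For kernels with a given blockwise degree of ill-posedness, the $L^p$-rate of wavelet thresholding, $1<p<\infty$, has an elbow that separates a dense zone from a sparse zone. We ask whether each such kernel admits a fast minimax method. In the dense zone it does, up to a logarithmic factor on the boundary. At every point of the sparse zone we construct a kernel for which, under the hypergraphic planted clique conjecture, no polynomial time estimator attains the minimax rate, even with $n^{1+c}$ observations in place of $n$. Under a hypothesis on tensor principal component analysis of growing order, the loss is at least $n^{c/\log\log n}$ for infinitely many $n$. Unconditionally, for each $C$ there is such a kernel for which procedures using $n^C$ linear statistics, each accurate to one standard error, lose a power of $n$ along a subsequence. The main tool is a stability theorem for hypercontractivity on the polytorus.

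*Keywords*: Besov space; Computational lower bound; Deconvolution; Hypercontractivity; Minimax risk

## 1. Computation in white noise deconvolution

Let $f$ be an unknown real function on $T=\mathbb R/\mathbb Z$, let $g$ be a known real integrable kernel with Fourier coefficients $g_l\ne0$, and let the data be
$$Y_n(\mathrm dt)=f*g(t)\,\mathrm dt+n^{-1/2}W(\mathrm dt),\tag{1}$$
where $W$ is Gaussian white noise. Johnstone *et al.* (2004), called JKPR below, assign to $g$ the degree of ill-posedness $\nu>0$ when, for some fixed integer $j_0\ge1$,
$$2^{-j}\sum_{2^j\le|l|\le2^{j+j_0}}|g_l|^{-2}\asymp2^{2j\nu},\qquad j\ge0\tag{$C_\nu$}$$
holds. Their WaveD estimator needs $O\{n\log(n)^2\}$ steps, and its $L^p$-rate over $B^s_{\pi,r}$ has an elbow. The *sparse zone* is
$$s<(2\nu+1)\Big(\frac p{2\pi}-\frac12\Big),\tag{2}$$
and the *dense zone* is its complement. Throughout, $\pi$ denotes the Besov index.

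When $g_l$ decays regularly, near optimality of thresholding follows from the wavelet–vaguelette decomposition (Donoho, 1995). Condition $C_\nu$ also admits very irregular kernels, such as the boxcar (Johnstone and Raimondo, 2004), and for these JKPR had no matching lower bounds. Kalifa and Mallat (2003) and Neelamani *et al.* (2004) showed how a fast method can be adjusted to an irregular spectrum. It is natural to hope that every kernel has some fast method that is minimax.

We show that, subject to hardness hypotheses, this hope is justified in the dense zone and nowhere else. There, thresholding is optimal for every kernel satisfying $C_\nu$ (proposition 1). At each point of the sparse zone, some explicit kernel satisfying $C_\nu$ defeats all polynomial time estimators, including those designed for that kernel (theorem 1). For a broad class of procedures based on linear filtering the failure is unconditional (theorem 2).

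Computational lower bounds by reduction are known for sparse principal components (Berthet and Rigollet, 2013), submatrix detection (Ma and Wu, 2015), sparse regression (Zhang *et al.*, 2014) and low rank tensors (Zhang and Xia, 2018; Brennan and Bresler, 2020). These problems have non-convex parameter sets. For convex sets, efficient near optimal estimators are known for linear functionals (Donoho, 1994) and for large families of sets and losses (Juditsky and Nemirovski, 2018, 2020). In model (1) the parameter set is a classical convex ball and the operator is diagonal in the Fourier basis, so no tensor is present in the formulation. The main work is to prove that rank one tensors nevertheless govern the minimax risk (theorem 3).

Section 2 fixes the models of computation and Section 3 builds the kernel. The results are stated in Section 4 and proved in Appendices A and B.

## 2. Preliminaries

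### 2.1. Targets and risk

We always assume that $1\le\pi<\infty$, $1<p<\infty$, $s\ge1/\pi$ and $1\le r\le\infty$. Let $\mathcal B$ be the unit ball of the real space $B^s_{\pi,r}(T)$, and put
$$\mathcal R_n(\hat f)=\sup_{f\in\mathcal B}\mathbb E\|\hat f-f\|_p,\qquad\mathcal R_n^*=\inf_{\hat f}\mathcal R_n(\hat f).$$
Write $e_l$ for the characters of $T$, $y_l$ for the Fourier coefficients of $Y_n$, and $\tilde y$ for the formal series with coefficients $\tilde y_l=y_l/g_l$. Let $\Delta_j$ be smooth Littlewood–Paley multipliers, supported on $2^{j-1}\le|l|\le2^{j+1}$ for $j\ge1$. We use the standard bounds
$$\|\Delta_jf\|_\pi\le C2^{-js}\quad(f\in\mathcal B),\qquad\|f\|_{B^s_{\pi,r}}\le CM^s\|f\|_\pi\quad(\deg f\le M).\tag{3}$$
For $p>\pi$ we set $s'=s-1/\pi+1/p$ and $\beta=1-\pi/p$. The constants $c$ and $C$ may change from line to line.

### 2.2. Two classes of procedure

An estimator is *efficient* if it is a randomized algorithm that, for some $C$, reads $y_l$ and $g_l$ for $|l|\le n^C$, makes at most $n^C$ steps, and returns a trigonometric polynomial of degree at most $n^C$. Real arithmetic, elementary functions and Gaussian draws have unit cost.

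A *filtering procedure* has unlimited computing power but sees the data only through queries. It successively chooses real functions $\phi$ with $\|\phi\|_2=1$. For each it receives $\int\phi\,\mathrm dY_n$ with an adversarial error of at most $n^{-1/2}$, which is one standard error. Its risk is the worst case over these errors. This is an analogue of the statistical query model (Feldman *et al.*, 2017). It covers thresholding in any dictionary and iterations of such steps. Errors of this size do not affect the rates of WaveD.

### 2.3. Hardness hypotheses

Call a testing problem indexed by $D$ *hard* if, for every randomized test running in time polynomial in the size of the data, the sum of the two error probabilities has lower limit at least $\frac12$ as $D\to\infty$.

*Hypothesis HPC.* For each fixed $w\ge3$ it is hard to distinguish a random $w$-uniform hypergraph on $D$ vertices, with edge probability $\frac12$, from one with a clique planted on $\lceil D^{1/3}\rceil$ random vertices.

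This is a special case of conjecture 1 of Luo and Zhang (2020). Below, $\xi_I=\prod_{j\in I}\xi_j$, and the $Z_I$ are independent standard normal variables.

*Hypothesis TPCA.* Let $w=\lfloor D^{1/20}\rfloor$ and let $\xi$ be uniform on $\{\pm1\}^D$. Given $\mu\xi_I+Z_I$ for all $w$-subsets $I$, it is hard to distinguish $\mu=0$ from $\mu=D^{-2w/5}$.

For fixed order this is the model of Richard and Montanari (2014), whose conjectured threshold is the much larger value $D^{-w/4}$; see Bresler and Harbuzova (2026). Growing order has been studied less, so we record some evidence. For independent signs, the inequality of Bonami (1970) gives
$$\Big\|\sum_{|I|=w}c_I\xi_I\Big\|_k\le k^{w/2}\Big(\sum c_I^2\Big)^{1/2},\qquad k\ge1.\tag{4}$$
The part of the likelihood ratio of degree at most $D^{1/2}$ has squared norm $\sum_{k\le D^{1/2}}\mu^{2k}\,\mathbb E(\sum_I\xi_I)^k/k!$ (Kunisky *et al.*, 2019). By inequality (4) this is at most $\exp(D^{-w/20})$, which tends to 1.

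## 3. A kernel that contains a tensor problem

A function whose frequencies have $w$ non-zero digits behaves like a homogeneous polynomial of degree $w$ in many independent variables. The Besov ball is most permissive towards polynomials with a large ratio of $L^p$-norm to $L^\pi$-norm, and we shall show that these must correlate with rank one tensors. Such signals can be detected in heavy noise, but apparently only by a very long search.

### 3.1. Weak frequencies

Assume condition (2), so that $p>\pi$. The construction uses a small constant $\tau$ and large integer constants $K$, $k_*$ and $A$, which are fixed in Appendix A.1.

Given integers $w$ and $b$, put $J=Kw$ and $D=Jb$. Arrange $D$ variables $z_{ij}$ in $J$ blocks of size $b$. Let $\mathcal I$ be the family of $w$-sets of indices $(i,j)$ that meet each block at most once, and write $z^I=\prod_{(i,j)\in I}z_{ij}$. Define
$$\ell_j=\sum_{a=0}^{k_*}j^a(k_*b^{k_*}+1)^a,\qquad1\le j\le b.$$
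A sum of at most $k_*$ of these integers determines its terms, because its digits are the power sums of their indices.

Let $L_1=\lceil3K/\tau\rceil\ell_b$, let $L$ be the least power of 2 with $L\ge2L_1$, and put
$$Q=L^J,\qquad N=Q^A,\qquad H=N/4Q.$$
Then $Q\ge b^w$ and $\log Q\asymp w\log b$. The *weak frequencies* are
$$l(I,k)=N+k+4H\sum_{(i,j)\in I}\ell_jL^{i-1},\qquad I\in\mathcal I,\ |k|\le H.$$
They are distinct, and they form a set $S\subset(N,2N)$ made of at most $Q$ intervals. To a Fourier series $h$ we associate
$$h^S=\sum_{l\in S}h_le_l,\qquad P_x[h](z)=\sum_{I,k}h_{l(I,k)}e_k(x)z^I,\quad x\in T.$$

### 3.2. The kernel and the signals

Condition (2) says that $s\pi/p<(\nu+\frac12)\beta$. Choose $\nu_0\in(0,\nu)$ with $s\pi/p<(\nu_0+\frac12)\beta$, taking $\nu_0>1$ if $\nu>1$. Given a rapidly growing sequence $(w_m,b_m)$, with corresponding $N_m$ and $S_m$, set $g_0=1$ and
$$g_l=c_0\times\begin{cases}N_m^{-\nu}&\text{if }|l|\in S_m,\\|l|^{-\nu-1/2}&\text{if }|l|\text{ is a power of }2,\\|l|^{-\nu_0}&\text{otherwise.}\end{cases}\tag{5}$$
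Each of the three types contributes $O(2^{2j\nu})$ to the average in $C_\nu$, and $l=2^j$ supplies the lower bound. Hence $C_\nu$ holds.

The kernel is integrable. Indeed, $\sum_{l\neq0}|l|^{-\nu_0}e_l$ is integrable, the changes at powers of 2 are summable, and by Abel summation the change on $S_m$ has $L^1$-norm $O(Q_mN_m^{-\nu_0}\log N_m)$. This is summable for $A>2/\nu_0$. If $\nu>1$ we choose $c_0$ so that $\sum_{l\ne0}g_l<1$, and $g$ is then a continuous positive probability density.

Call $\xi\in\mathbb R^D$ *balanced* if the Euclidean norm of each block is within $K^{-1/2}$ of 1. Let $u_k=H^{-1}(1-|k|/H)$ for $|k|\le H$, and $R=N^{-s}$. Define
$$f_\xi=2\rho\,\mathrm{Re}\sum_{I,k}\xi_Iu_ke_{l(I,k)},\qquad\rho=c_2RH^{1/\pi}(e\pi K/2)^{-w/2}e^{-3\tau w},\tag{6}$$
where $c_2\le1$ is a small constant. Since $g_l$ is constant on $S$,
$$n^{1/2}g*f_\xi=\lambda_n\sum_I\xi_I\psi_I,\qquad\lambda_n^2=2nc_0^2N^{-2\nu}\rho^2\sum_ku_k^2,\tag{7}$$
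where the $\psi_I$ are real orthonormal trigonometric polynomials that do not depend on $\xi$.

## 4. Asymptotic theory

### 4.1. The two sides of the elbow

**Proposition 1.**

(a) If $p\le\pi$ then, for every kernel, an efficient linear estimator has risk $O(\mathcal R_n^*)$.

(b) In the dense zone, for every kernel satisfying $C_\nu$, we have $\mathcal R_n^*\ge cn^{-s/(2s+2\nu+1)}$. An efficient estimator attains this order, up to a factor $\log(n)^{3/2}$ on the boundary of the zone.

**Theorem 1.** *Suppose that condition (2) holds. There are $c>0$ and a kernel of the form (5), satisfying $C_\nu$, such that the following statements hold for every efficient estimator $\hat f$, both with $n'=n$ and with $n'=\lfloor n^{1+c}\rfloor$.*

*(a) Under hypothesis HPC, $\limsup_n\mathcal R_{n'}(\hat f)/\mathcal R_n^*=\infty$.*

*(b) Under hypothesis TPCA, $\mathcal R_{n'}(\hat f)\ge n^{c/\log\log n}\,\mathcal R_n^*$ for infinitely many $n$.*

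**Theorem 2.** *Suppose that condition (2) holds. For every $C_*$ there are $c>0$ and a kernel satisfying $C_\nu$ such that, for infinitely many $n$, every filtering procedure with at most $n^{C_*}$ queries has risk at least $n^c\mathcal R_n^*$. For the kernel of theorem 1, conclusion (b) of that theorem holds unconditionally for filtering procedures with polynomially many queries.*

*Remark 1.* Hypothesis HPC excludes optimality up to constants. Hypothesis TPCA also excludes optimality up to logarithms, which is the criterion used by JKPR.

*Remark 2.* If $p>\pi$, condition (2) holds for large $\nu$. Thus, under HPC, all kernels admit efficient rate optimal estimators if and only if $p\le\pi$.

*Remark 3.* The proofs of theorems 1 and 2 use the ball only through inequalities (3). They therefore apply to the unit ball of bounded variation under $L^2$-loss, for every $\nu>\frac12$.

*Remark 4.* The kernels are built for the purpose and depend on $(s,\pi,p,\nu)$, and the gaps occur along subsequences. We make no hardness claim for the boxcar, and we do not determine the best polynomial time rate.

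### 4.2. Stability of hypercontractivity

Both theorems come from the following unconditional statement.

**Proposition 2.** Under condition (2) there are constants $b_0$, $A_0$, $c_1>0$ and $C_1$ with the following property. Suppose that $w_m\ge256$, $b_m\ge b_0$ and $w_{m+1}\log b_{m+1}\ge A_0w_m\log b_m$. Then, for kernel (5), there are integers $n_m$ with $\log n_m\asymp w_m\log b_m$ and numbers $\varepsilon_m>0$ such that, at level $m$,

(a) $f_\xi\in\mathcal B$ and $\|f_\xi\|_p\ge80\varepsilon_m$ for every balanced $\xi$,

(b) $\lambda_n\le b_m^{w_m/16}$ for all $n\le n_m^{1+c_1}$, and

(c) $\mathcal R^*_{n_m}\le C_1e^{-c_1w_m}\varepsilon_m$.

The difficult part is (c), since the estimator must handle every signal carried by $S$. For a polynomial $P$ on $\mathbb C^D$, let $\|P\|_q$ be its norm on the torus $\{|z_j|=1\}$ under Haar probability measure. For $P$ homogeneous of degree $w$, put
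$$\|P\|_*=\sup\Big\{|P(z)|:\sum|z_j|^2\le w\Big\},\qquad\Gamma=(p/\pi)^{w/2}.$$
The first quantity measures correlation with rank one tensors. Bayart (2002), building on Weissler (1980), proved that
$$\|P\|_p\le\Gamma\|P\|_\pi.\tag{8}$$

**Theorem 3.** *Let $1\le\pi<p<\infty$ and $0<\delta\le1$. There are $\eta>0$ and $C$ such that, for all $w\ge1$ and $D\ge4w$, every homogeneous polynomial of degree $w$ on $\mathbb C^D$ that is affine in each variable satisfies*
$$\|P\|_p\le e^{-\eta w}\Gamma\|P\|_\pi+C^w(D/w)^{\delta w+1}\|P\|_*.$$

*Remark 5.* The theorem applies to polynomials that are exponentially far from equality in inequality (8). A general link between $2\to4$ norms and injective tensor norms appears in Barak *et al.* (2012). Our use of partial conditioning to exploit a small logarithmic Sobolev deficit follows ideas of Eldan (2018) and Eldan *et al.* (2020).

## Appendix A: Proofs

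### A.1. Proof of proposition 2

Take $\eta$ from theorem 3 with $\delta=1/128$, and decrease it so that $\eta\le1$ and $e^{-\eta w}\Gamma\ge1$. Put $\tau=\eta/20$. Two lemmas, proved in Appendix B, fix $K$ and $k_*$.

**Lemma 1.** If $K$ is sufficiently large and $\xi$ is balanced, then $P_\xi=\sum_{I\in\mathcal I}\xi_Iz^I$ satisfies
$$\|P_\xi\|_\pi\le e^{\tau w}(e\pi K/2)^{w/2},\qquad\|P_\xi\|_p\ge ce^{-\tau w}(epK/2)^{w/2}.$$

**Lemma 2.** If $k_*$ is sufficiently large, there is a probability density $\kappa\le CH$ on $T$ such that, for all $h$ and $q\in\{\pi,p\}$,
$$\|h^S\|_q^q\le Ce^{2\tau wq}\int\|P_x[h]\|_q^q\,\mathrm dx,\qquad\|P_x[h]\|_q^q\le Ce^{2\tau wq}\,(\kappa*|h^S|^q)(x).$$

We then choose $A$, $A_0$ and $b_0$ large, in that order. Fix $m$ and drop it from the notation. The symbol $Q^{O(1)}$ denotes a factor between $Q^{-C}$ and $Q^C$, with $C$ independent of $A$. Since $b_0$ is chosen last, this covers all factors $C^w$ and $\log N$.

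Let $\Pi$ be a smooth multiplier, bounded on every $L^q$ uniformly in $N$, that equals 1 on $[N,2N]$ and is supported in $[N/2,4N]$. Put $R'=RH^{1/\pi-1/p}$.

#### A.1.1. Parts (a) and (b)

We have $P_x[f_\xi]=\rho\,u(x)P_\xi$. Here $u=\sum u_ke_k$ is a normalized Fejér kernel, so $\|u\|_q\asymp H^{-1/q}$.

Lemmas 1 and 2 give $\|f_\xi\|_\pi\le Cc_2R$. Hence $f_\xi\in\mathcal B$ for small $c_2$, by inequalities (3). Since $f_\xi^S=\Pi f_\xi$, the same lemmas give
$$\|f_\xi\|_p\ge ce^{-6\tau w}\Gamma R'=:80\varepsilon_m.$$

Let $n_m$ be the least $n$ with $\lambda_n\ge b^{w/32}$. By equations (6) and (7),
$$n_m^{-1/2}=Q^{O(1)}N^{1/\pi-s-\nu-1/2}.\tag{9}$$
For large $A$ it follows that $\log n_m\asymp\log N\asymp w\log b$. Part (b) then holds for small $c_1$.

#### A.1.2. The estimator

Let $n=n_m$, $\omega=(\nu-\nu_0)/(\nu_0+\frac52)$ and $N^*=N^{1+\omega}$. For large $A_0$ and $b_0$ we have $N_{m-1}^\nu\le N^\omega$ and $8N\le2N^*<N_{m+1}$.

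Decompose a real series as $h=h^{\rm r}+2\,\mathrm{Re}\,h^S+h^\circ$, where $h^{\rm r}$ collects the frequencies $\pm2^j$. Consider the constraints
$$\begin{aligned}|h_{2^j}|&\le C\{\log(n)/n\}^{1/2}2^{j(\nu+1/2)},&&2^j\le N^*,\\\|\Delta_jh^\circ\|_\infty&\le C\{\log(n)/n\}^{1/2}N^\omega2^{j(\nu_0+1/2)},&&2^j\le N^*,\\\sup_x\|P_x[h]\|_*&\le C^wb^{1-w/32}RH^{1/\pi}.\end{aligned}\tag{10}$$
For large $C$ the noise $\tilde y-f$ satisfies them with probability at least $1-R$.

The first two lines follow from Gaussian tail bounds and Bernstein's inequality, since $g_l\ge cN^{-\omega}2^{-j\nu_0}$ at the frequencies in the second line.

For the third line, note that $\sum_I|z^I|^2\le w^w/w!\le e^w$ when $|z|^2\le w$. So, by equation (7), $P_x[\tilde y-f](z)$ is Gaussian with variance at most $Ce^w\rho^2/\lambda_n^2$. Cauchy's estimate shows that a homogeneous polynomial of degree $w$ that is bounded by 1 on the unit ball is $ew$-Lipschitz there. Together with Bernstein's inequality in $x$, this shows that a net of $CH(Cw)^{2D}$ points $(x,z)$ captures the supremum within a factor 4. A union bound now gives the third line, because $\rho\le RH^{1/\pi}$ and $\{D\log(Cw)+\log n\}^{1/2}\le C^wb$.

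Let $\hat f$ be the first element of a fixed countable $L^p$-dense subset of $\mathcal B$ for which $\tilde y-\hat f$ satisfies constraints (10) with the bounds doubled. Put $\hat f=0$ if there is no such element. The exceptional event contributes $O(R)=O(R')$ to the risk. Outside it, $h=\hat f-f$ lies in $2\mathcal B$ and satisfies constraints (10) with the bounds tripled. We now bound $\|h\|_p$.

#### A.1.3. Frequencies outside $S$

Call a quantity *negligible* if it is at most $Q^{O(1)}N^{-s'-c}$, with $c>0$ independent of $A$. Since $R'=Q^{O(1)}N^{-s'}$, negligible quantities are at most $R'$ for large $A$.

We have $|h_{2^j}|\le C2^{-js}$, so
$$\|h^{\rm r}\|_p\le Q^{O(1)}n^{-s/(2s+2\nu+1)}+C(N^*)^{-s}.$$
This is negligible by equation (9), because condition (2) is equivalent to $s/(s+\nu+\frac12)<\beta$.

The set $S$ consists of at most $Q$ intervals. The $L^1$-bound for Dirichlet kernels therefore gives
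$$\|h^S\|_\pi\le Q^{O(1)}R,\qquad\|\Delta_jh^\circ\|_\pi\le Q^{O(1)}2^{-js}.\tag{11}$$
Let $t_0$ be the second bound in constraints (10), evaluated at $2^j=N^*$. By equation (9), $t_0=Q^{O(1)}N^{1/\pi-s-\omega}$. Hence $R^{\pi/p}t_0^\beta$ is negligible.

For $2^j\le N^*$ we use $\|\cdot\|_p\le\|\cdot\|_\pi^{\pi/p}\|\cdot\|_\infty^\beta$. The resulting bounds increase geometrically in $j$, by the choice of $\nu_0$. For larger $j$ we use Nikol'skii's inequality. Thus
$$\|h^\circ\|_p\le Q^{O(1)}\{R^{\pi/p}t_0^\beta+(N^*)^{-s'}\},$$
which is negligible.

#### A.1.4. Weak frequencies

Write $P_x=P_x[h]$ and $a(x)=\|P_x\|_\pi$. We have $h^S=\Pi(h-h^{\rm r})-\Pi h^\circ$ and $\|\Pi h^\circ\|_\infty\le Ct_0$. Lemma 2 and Minkowski's inequality give $a\le a_1+a_2$, where
$$a_1=Ce^{2\tau w}\{\kappa*|\Pi(h-h^{\rm r})|^\pi\}^{1/\pi},\qquad a_2=\min(a,Ce^{2\tau w}t_0).$$
Now $\|\Pi(h-h^{\rm r})\|_\pi\le CR$ and $\kappa\le CH$. Therefore
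$$\|a_1\|_\pi\le Ce^{2\tau w}R,\qquad\|a_1\|_p\le Ce^{2\tau w}R'.$$
Also $\|a\|_\pi\le Q^{O(1)}R$, by lemma 2 and inequalities (11).

Theorem 3 and the third constraint give $\|P_x\|_p\le e^{-\eta w}\Gamma a+t_1$. As $D/w=Kb$ and $w\ge256$, we may take
$$t_1=C^wb^{-w/64}RH^{1/\pi}.$$
Combining this with inequality (8), we obtain
$$\|P_x\|_p\le e^{-\eta w}\Gamma a_1+\min(\Gamma a_1,t_1)+2\Gamma a_2.$$
Take norms in $L^p(\mathrm dx)$ and use $\|\min(\phi,t)\|_p\le\|\phi\|_\pi^{\pi/p}t^\beta$.

- The first term contributes at most $Ce^{(2\tau-\eta)w}\Gamma R'$.
- The second contributes at most $C^wb^{-\beta w/64}R'$, which is at most $R'$ for large $b_0$.
- The third contributes at most $Q^{O(1)}R^{\pi/p}t_0^\beta$, which is negligible.

A final application of lemma 2 yields
$$\mathcal R_n^*\le Ce^{(4\tau-\eta)w}\Gamma R'\le Ce^{-\eta w/2}\varepsilon_m.$$
This proves part (c). ∎

### A.2. Proof of theorem 1

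Choose a computable sequence $(w_m,b_m)$ as in proposition 2 that interleaves two kinds of term. In the first kind, each $w\ge256$ occurs infinitely often. In the second kind, $w=\lfloor D'^{1/20}\rfloor$ and $b=\lfloor D'/Kw\rfloor$ for a sequence of integers $D'\to\infty$.

*From estimation to testing.* Suppose that $\mathcal R_{n'}(\hat f)\le\varepsilon_m$, where $n'\le n_m^{1+c_1}$. We are given $X_I=\lambda\xi_I+Z_I$, $I\in\mathcal I$, with $\lambda\ge b^{w/16}$ known and $\xi$ either zero or balanced.

By adding independent noise and rescaling, we reduce $\lambda$ to $\lambda_{n'}$. With a fresh white noise $W$, form
$$(n')^{-1/2}\Big\{W+\sum_I(X_I-\langle W,\psi_I\rangle)\psi_I\Big\}.$$
By equation (7), this has exactly the law of $Y_{n'}$ under $f=f_\xi$. Only the coefficients that $\hat f$ reads need to be generated.

Run $\hat f$, and compute $\|\hat f\|_p$ within a factor 2 by a Riemann sum. Reject $\xi=0$ if the value exceeds $30\varepsilon_m$. By Markov's inequality and proposition 2, part (a), each error probability is at most $1/10$. The running time is $b^{O(w)}$, which is polynomial in $|\mathcal I|$.

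*Part (a).* Fix $w$, and take a hypergraph on $D=Jb$ vertices divided into $J$ blocks. We convert its edges to Gaussian variables in the manner of Ma and Wu (2015). Let $\varphi$ be the normal density and $\mu=1/\log D$. Replace an edge by a draw from $\varphi(x-\mu)$. Replace a non-edge by a draw from the density proportional to $\{2\varphi(x)-\varphi(x-\mu)\}_+$, obtained by rejection sampling.

Entries inside the clique become $N(\mu,1)$. Every other entry is within $\exp(-c/\mu^2)=o(D^{-w})$ of $N(0,1)$ in total variation.

Let $k=\lceil D^{1/3}\rceil$, and let $\xi$ be $(J/k)^{1/2}$ times the indicator of the clique. This vector is balanced with probability tending to 1. Moreover $\lambda=\mu(k/J)^{w/2}\ge b^{w/16}$ for large $b$.

Hypothesis HPC therefore forces $\mathcal R_{n'}(\hat f)>\varepsilon_m$ for all large $m$ with $w_m=w$. By proposition 2, part (c), the upper limit in the theorem is at least $e^{c_1w}/C_1$. Since $w$ is arbitrary, it is infinite.

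*Part (b).* Take an instance of hypothesis TPCA in dimension $D'$. Keep $Jb$ coordinates and the entries indexed by $\mathcal I$. The vector $\xi/\sqrt b$ is balanced, and $\lambda=D'^{-2w/5}b^{w/2}\ge b^{w/16}$ for large $D'$. Hence $\mathcal R_{n'}(\hat f)>\varepsilon_m$ for all large terms of the second kind. For these terms $\log n_m\asymp w\log w$, so $w\asymp\log n_m/\log\log n_m$. Proposition 2, part (c), completes the proof. ∎

### A.3. Proof of theorem 2

Let $n\le n_m^{1+c_1}$, and draw $\xi$ uniformly from $\{\pm b^{-1/2}\}^D$. Run the procedure with $f=0$ and exact answers. The resulting queries are independent of $\xi$.

Replacing 0 by $f_\xi$ changes the exact answer to a query by $n^{-1/2}\lambda_n\sum c_I\xi_I$, where $\sum c_I^2\le1$. Apply inequality (4) with $k=\sqrt b$, together with proposition 2, part (b). The change exceeds $n^{-1/2}$ with probability at most
$$(b^{w/16-w/4})^{\sqrt b}\le n_m^{-c\sqrt b}.$$
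If $b$ is large in terms of $C_*$, then with probability at least $9/10$ this happens for none of the queries. On that event the adversary may give the same answers under $f_\xi$ as under 0. The two expected losses then add up to at least $72\varepsilon_m$, so the risk exceeds $\varepsilon_m$.

For the first assertion, fix such a $b$ and let $w_m$ grow geometrically. Then $e^{c_1w_m}$ is at least a fixed positive power of $n_m$. For the second assertion, use the terms of the second kind in Appendix A.2, along which $b\to\infty$. ∎

### A.4. Proof of proposition 1

We first show that, for any kernel and any integer $M\ge1$,
$$n^{-1}\sum_{0<l\le M}|g_l|^{-2}\ge M^{-2s}\quad\Longrightarrow\quad\mathcal R_n^*\ge cM^{-s}.\tag{12}$$
Choose $0\le v_l\le n^{-1/2}/|g_l|$ with $\sum_{0<l\le M}v_l^2=M^{-2s}$. Let the $f_l$ be independent centred complex Gaussian variables of variance $\epsilon^2v_l^2$, with $f_{-l}=\bar f_l$. By inequalities (3), $P(f\notin\mathcal B)\le\frac14$ for a small constant $\epsilon$.

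Given the data, each $f(t)$ is Gaussian with variance at least $\epsilon^2M^{-2s}$. So, for small $c$, any estimator satisfies $P\{|\hat f(t)-f(t)|<cM^{-s}\}\le\frac14$. By Markov's inequality, $\|\hat f-f\|_1\ge cM^{-s}/2$ with probability at least $\frac12$. This proves implication (12).

For part (a), let $M$ be the least integer that satisfies the hypothesis of implication (12), and use $\sum_{|l|<M}\tilde y_le_l$. Its stochastic error is $O(M^{-s})$ by the minimality of $M$. Its bias is $O(M^{-s})$ by the theorem of M. Riesz.

For part (b), condition $C_\nu$ allows us to take $M\asymp n^{1/(2s+2\nu+1)}$ in implication (12). This gives the lower bound. When $p\le\pi$, the least such $M$ also has this order, and part (a) gives the upper bound.

Let $p>\pi$. The empirical Meyer coefficients $\hat\theta_{jk}$ of $\tilde y$ are unbiased and Gaussian, with standard deviation at most $\sigma_j=Cn^{-1/2}2^{j\nu}$ (JKPR, Appendix A.1.1). Take $2^{j_*}\asymp M$. Following Delyon and Juditsky (1996), apply hard thresholds $t_j=C'\sigma_j\sqrt{(j-j_*)_+}$, and stop at the first level with $2^{-js'}\le M^{-s}$.

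Separating the cases $|\theta_{jk}|\le t_j/2$ and $|\theta_{jk}|>t_j/2$, we find that for large $C'$ the $p$th moment of each error is at most
$$C\min(|\theta_{jk}|,t_j)^p+C\sigma_j^p2^{-p(\nu+1)(j-j_*)_+}.$$
The expected $L^p$-error at level $j$ is therefore at most
$$C2^{-js\pi/p}(2^{j/2}t_j)^\beta+C2^{j/2}\sigma_j2^{-(\nu+1)(j-j_*)_+}.$$
The sum over $j$ is $O(M^{-s})$ if $s\pi/p>(\nu+\frac12)\beta$. In the case of equality it is $O\{M^{-s}\log(n)^{3/2}\}$. ∎

## Appendix B: Polynomials on the polytorus

In Appendices B.1 and B.2, $Z=\sum c_jz_j$, where $\sum|c_j|^2=1$ and the $z_j$ are independent and uniform on the unit circle. Then $\mathbb EZ=\mathbb EZ^2=0$ and $\mathbb E|Z|^{2k}\le k!$. We also use Taylor's formula, valid for all complex $v$:
$$|1+v|^q=1+q\,\mathrm{Re}\,v+\tfrac{q(q-1)}2(\mathrm{Re}\,v)^2+\tfrac q2(\mathrm{Im}\,v)^2+O(|v|^3+|v|^{q\vee3}).\tag{13}$$

### B.1. Proof of lemma 1

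The polynomial $P_\xi$ is the elementary symmetric polynomial of degree $w$ in $a_1Z_1,\dots,a_JZ_J$. Here the $Z_i$ are independent variables of the above type and $|a_i-1|\le K^{-1/2}$.

Hence $t^wP_\xi$ is the homogeneous part of degree $w$ of $\prod(1+ta_iZ_i)$. Taking this part is an average over rotations, so it contracts $L^\pi$. With $t^2=2/(\pi K)$, formula (13) gives
$$\|P_\xi\|_\pi\le t^{-w}\prod_i\|1+ta_iZ_i\|_\pi\le(\pi K/2)^{w/2}\exp\{w/2+O(wK^{-1/2})\}.$$

For the lower bound take $t^2=2/(pK)$, and set
$$\Phi=\prod_i\{1+\tfrac p2tZ_i+(\tfrac p2-1)t\bar Z_i\}.$$
With $p'=p/(p-1)$, formula (13) gives $\log\|\Phi\|_{p'}=J\{pt^2/4+O(t^3)\}=w/2+O(wK^{-1/2})$. On the other hand,
$$\mathbb E(P_\xi\bar\Phi)\ge(pt/2)^w(1-K^{-1/2})^w\binom Jw,\qquad\binom Jw\ge\frac{\{e(K-1)\}^w}{ew}.$$
Hölder's inequality gives $\|P_\xi\|_p\ge(ew)^{-1}(epK/2)^{w/2}\exp\{-O(wK^{-1/2})\}$. The lemma follows for large $K$. ∎

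### B.2. Proof of lemma 2

*Step 1: one block.* Let $X=\sum c_je_{\ell_j}(y)$ with $y$ uniform on $T$. As in the construction of $\Lambda(p)$-sets by Rudin (1960), we have $\mathbb EX^k\bar X^{k'}=\mathbb EZ^k\bar Z^{k'}$ for $k,k'\le k_*$. We claim that for large $k_*$, uniformly in $b$, $(c_j)$ and $v\in\mathbb C$,
$$\mathbb E|v+e^{-\tau}X|^q\le\mathbb E|v+Z|^q,\qquad\mathbb E|v+e^{-\tau}Z|^q\le\mathbb E|v+X|^q.\tag{14}$$

If $k_*\ge p+2$, formula (13) shows that $\mathbb E|1+tX|^q$ and $\mathbb E|1+tZ|^q$ both equal $1+q^2|t|^2/4+O(|t|^3)$, uniformly as $t\to0$. This proves the claim for $|v|$ above a fixed constant.

Suppose that the claim fails for bounded $v$ along a sequence with $k_*\to\infty$. Pass to a subsequence along which $v$ converges and $Z$ converges in law to some $Z_\infty$. This limit is sub-Gaussian and rotation invariant, and $\mathbb E|Z_\infty|^2=1$. By the method of moments $X$ has the same limit, and uniform integrability gives
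$$\mathbb E|v+e^{-\tau}Z_\infty|^q\ge\mathbb E|v+Z_\infty|^q.$$
This is impossible, because the circular means of $|v+\cdot|^q$ increase strictly with the radius.

Define $F(y_0,\dots,y_J)$ by substituting $z_{ij}=e_{\ell_j}(y_i)$ in $P_{y_0}[h]$. This polynomial is homogeneous, and it is affine in each block. Applying inequalities (14) one block at a time, we obtain
$$e^{-\tau w}\|P_x[h]\|_q\le\|F(x,\cdot)\|_q\le e^{\tau w}\|P_x[h]\|_q.\tag{15}$$

*Step 2: from $T^{J+1}$ to $T$.* This is a classical lacunary argument. We have $h^S(t)=e_N(t)F(\iota t)$, where
$$\iota t=(t,4Ht,4HLt,\dots,4HL^{J-1}t).$$
Let $\mathcal F_a$ be the Fejér kernel with coefficients $(1-|k|/a)_+$. Define
$$G^\pm(y)=(2\mathcal F_{2H}\pm\mathcal F_H)(y_0)\prod_{i=1}^J\frac{L_1\mathcal F_{L_1}\pm\ell_b\mathcal F_{\ell_b}}{L_1-\ell_b}(y_i).$$
Then $|G^-|\le G^+$, and the coefficients of $G^-$ equal 1 on the spectrum of $F$. By the choice of $L_1$, we have $\Lambda:=\int G^+\le3e^{\tau w}$.

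If $|k_0|<4H$ and $|k_i|<L$ for $i\ge1$, then $k_0+4H\sum k_iL^{i-1}$ vanishes only when $k=0$. Consequently $\int G^+(y-\iota t)\,\mathrm dt=\Lambda$ for every $y$, and
$$F(y)=\int G^-(y-\iota t)F(\iota t)\,\mathrm dt,\qquad F(\iota t)=\int G^-(\iota t-y)F(y)\,\mathrm dy.$$
Apply Jensen's inequality to both identities. Integrate the first over $y_1,\dots,y_J$ and the second over $t$. With $\kappa=(2\mathcal F_{2H}+\mathcal F_H)/3$, this gives
$$\|F(x,\cdot)\|_q^q\le\Lambda^q(\kappa*|h^S|^q)(x),\qquad\|h^S\|_q\le\Lambda\|F\|_q.$$
Together with inequalities (15), this proves the lemma. ∎

### B.3. A one-variable inequality

Let $q\ge1$, and let $\Psi\not\equiv0$ be holomorphic near a closed unit polydisc. Write $\mu_\Psi$ for the law on the torus with density $|\Psi|^q/\|\Psi\|_q^q$, and $\mathcal K(\Psi)$ for its relative entropy with respect to Haar measure.

By the three-circles theorem, $\log\|\Psi(\rho\,\cdot)\|_q$ is non-decreasing and convex in $\log\rho$. Its slope at $\rho=1$ is the *effective degree*
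$$d(\Psi)=\mathbb E_{\mu_\Psi}\mathrm{Re}\sum_jz_j\partial_j\Psi/\Psi\ge0.$$
For $a$ in the open polydisc, put $\chi_{a_j}(\zeta)=(\zeta+a_j)/(1+\bar a_j\zeta)$ and
$$\mathcal M_a\Psi=(\Psi\circ\chi_a)\prod_j(\chi_{a_j}')^{1/q}.$$
This map is a linear isometry for the $L^q$-norm, and $\chi_a$ carries $\mu_{\mathcal M_a\Psi}$ to $\mu_\Psi$. Logarithmic differentiation gives
$$d(\mathcal M_a\Psi)=\sum_j\frac{\mathbb E_{\mu_\Psi}\big[|z_j-a_j|^2\,\mathrm{Re}(z_j\partial_j\Psi/\Psi)-(2/q)\,\mathrm{Re}\{\bar a_j(z_j-a_j)\}\big]}{1-|a_j|^2}.\tag{16}$$

**Lemma 3.** Let $\phi\not\equiv0$ be an affine function of one variable. Let $M$ be the mean of $\mu_\phi$, and put $\mathcal D=qd(\phi)/2-\mathcal K(\phi)$.

(a) For every $q\ge1$ we have $\mathcal D\ge0$, with equality only if $\phi$ is constant.

(b) There are $m_0<1$, $C_0$ and, for each $\epsilon>0$, a constant $C_\epsilon$ such that, for all $q\in[\pi,p]$ and $|a|\le m_0$,
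$$|M|\le m_0,\qquad d(\mathcal M_a\phi)\le C_0|M-a|^2+\epsilon\,d(\phi)+C_\epsilon\mathcal D.$$

*Proof.* Normalize $\|\phi\|_q=1$ and put $\psi=|\phi|^{q/2}$. The logarithmic Sobolev inequality of Weissler (1980) states that, for real $\psi$ on the circle with $\|\psi\|_2=1$,
$$\int\psi^2\log\psi^2\le2\sum_k|k||\psi_k|^2.$$
The right-hand side is the Dirichlet integral of the harmonic extension of $\psi$, taken with normalized area measure $\mathrm dA$ on the disc. By Dirichlet's principle and Green's formula, it is at most
$$\int\big|\nabla|\phi|^{q/2}\big|^2\,\mathrm dA=\tfrac14\int\Delta|\phi|^q\,\mathrm dA=\tfrac q2d(\phi).$$
The inequality is strict unless $|\phi|^{q/2}$ is harmonic, which happens only for constant $\phi$. This proves part (a).

The quantities $M$, $d$ and $\mathcal D$ are continuous on the compact set of normalized pairs $(\phi,q)$ with $q\in[\pi,p]$. Since $\mu_\phi$ has a density, $|M|<1$, and the existence of $m_0$ follows.

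For $\phi=1+vz$ with $v$ small, expansion gives
$$M=\tfrac q2\bar v+O(|v|^2),\qquad d(\phi)=\tfrac q2|v|^2+O(|v|^3),\qquad\mathbb E\{z\,\mathrm{Re}(z\phi'/\phi)\}=\tfrac12\bar v+O(|v|^2).$$
Substituting in equation (16), we find that
$$(1-|a|^2)\,d(\mathcal M_a\phi)=\tfrac2q|M-a|^2+O(|v|^3+|a||v|^2).$$
Since $|a|\le|M-a|+C|v|$, this yields $d(\mathcal M_a\phi)\le C_0|M-a|^2+C|v|\,d(\phi)$. Part (b) therefore holds in a sufficiently small neighbourhood of the constant functions. Outside that neighbourhood, $d(\mathcal M_a\phi)$ is bounded and $\mathcal D$ is bounded away from 0, by part (a) and compactness. ∎

### B.4. Proof of theorem 3

*Step 1: the entropy deficit.* Let $z$ have law $\mu_P$. Given the other coordinates, $z_j$ has law $\mu_{\phi_j}$, where $\phi_j$ is $P$ viewed as an affine function of $z_j$. Denote the corresponding quantities in lemma 3 by $M_j$, $d_j$ and $\mathcal D_j$. Euler's identity gives $\sum\mathbb Ed_j=w$.

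Give the coordinates independent uniform marks in $[0,1]$, independent of $z$. Let $V_t$ be the set of coordinates with mark below $t$, and put
$$\gamma_j(t)=\mathbb E\big|M_j-\mathbb E(z_j\mid V_t,z_{V_t\setminus\{j\}})\big|^2.$$
This is non-increasing in $t$.

Apply the chain rule for relative entropy in the order of the marks. The term for coordinate $j$ equals $\mathbb E\mathcal K(\phi_j)$ minus the expected relative entropy between $\mu_{\phi_j}$ and the law of $z_j$ given the earlier coordinates. By Pinsker's inequality,
$$\sum_j\mathbb E\mathcal D_j+\frac12\sum_j\int_0^1\gamma_j(t)\,\mathrm dt\le\frac{qw}2-\mathcal K(P).\tag{17}$$
In particular $\mathcal K(P)\le qw/2$. Since
$$\frac{\mathrm d}{\mathrm dq}\log\|P\|_q=\frac{\mathcal K(P)}{q^2},$$
this recovers inequality (8) for the present polynomials and all finite exponents at least 1.

We may assume that $\|P\|_p>e^{-\eta w}\Gamma\|P\|_\pi$. Then for some $q\in[\pi,p]$ the right-hand side of inequality (17) is at most $\eta'w$, where $\eta'=\eta/(1/\pi-1/p)$. Fix this $q$.

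*Step 2: conditioning on a few coordinates.* For a small $t$, chosen in step 3, let $V=V_t$. Put
$$F(y)=P(z_V,y),\qquad a=\mathbb E(z_{V^c}\mid V,z_V).$$
The conditional law of $z_{V^c}$ is $\mu_F$. Each $a_j$ is a conditional expectation of $M_j$, so $|a_j|\le m_0$. By Pinsker's inequality and lemma 3, part (a),
$$\mathbb E|a|^2\le\sum\mathbb E|M_j|^2\le pw.$$
Inequality (17) and the monotonicity of $\gamma_j$ give
$$\mathbb E\sum_{j\notin V}|M_j-a_j|^2\le2\eta'w/t.$$
Equation (16) shows that
$$d(\mathcal M_aF)=\sum_{j\notin V}\mathbb E\{d(\mathcal M_{a_j}\phi_j)\mid V,z_V\}.$$
So lemma 3, with $\epsilon=\delta/16$, gives
$$\mathbb E\,d(\mathcal M_aF)\le(2C_0\eta'/t+\delta/16+C_\epsilon\eta')w\le\delta w/8,$$
provided that $\eta$ is small in terms of $t$ and $\delta$.

*Step 3: truncation.* Write $P=P_1+P_2$, where $P_2$ collects the monomials with more than $\delta w$ variables in $V$. Split $F=F_1+F_2$ accordingly. Averaging over $V$, we have
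$$\mathbb E\|P_2\|_2^2\le2^wt^{\delta w}\|P\|_2^2.$$
Given $V$, the density of $z_V$ is $\|F\|_q^q/\|P\|_q^q$. Using this, and then inequality (8) to compare $L^q$ with $L^2$, we obtain
$$\mathbb E\frac{\|F_2\|_q}{\|F\|_q}\le\mathbb E\frac{\|P_2\|_q}{\|P\|_q}\le C^wt^{\delta w/2},$$
with $C$ independent of $t$. Fix $t$ so that this is at most $32^{-w}$.

The same formula for the density shows that $\|F\|_q<\|P\|_q/2$ with probability at most $\frac12$. Three applications of Markov's inequality, each failing with probability at most $\frac18$, now produce a pair $(V,z_V)$ for which
$$\|F\|_q\ge\tfrac12\|P\|_q,\qquad\|F_2\|_q\le2^{-w-1}\|F\|_q,\qquad d(\mathcal M_aF)\le\delta w,\qquad|a|^2\le8pw.$$

*Step 4: moving to a point of small norm.* By convexity, $\|(\mathcal M_aF)(\cdot/2)\|_q\ge2^{-\delta w}\|F\|_q$. Also $\|(\mathcal M_aF_2)(\cdot/2)\|_q\le\|F_2\|_q$. Hence $\Psi=\mathcal M_aF_1$ satisfies
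$$\|\Psi(\cdot/2)\|_q\ge2^{-\delta w-1}\|F\|_q,\qquad\|\Psi\|_q\le2\|F\|_q.$$
Convexity, now applied to $\Psi$, gives
$$\|\Psi(\rho\,\cdot)\|_q\ge2\rho^{\delta w+2}\|F\|_q\ge\rho^{\delta w+2}\|P\|_q,\qquad0<\rho\le\tfrac12.$$

Take $\rho=(w/D)^{1/2}$. Choose a point $\zeta$ of the torus at which $|\Psi(\rho\zeta)|$ is at least this large, and put $y=\chi_a(\rho\zeta)$. Then $|y_j|\le|a_j|+\rho$, so $|y|\le C\sqrt w$. Moreover,
$$\prod_j|\chi'_{a_j}(\rho\zeta_j)|^{1/q}\le\prod_j(1-\rho|a_j|)^{-2}\le\exp(4\rho\sqrt D\,|a|)\le C^w.$$
Therefore
$$|P_1(z_V,y)|\ge C^{-w}\rho^{\delta w+2}\|P\|_q.\tag{18}$$

On the other hand, $P_1(z_V,y)$ is the sum of the coefficients of order at most $\delta w$ of the polynomial $v\mapsto P(vz_V,y)$. For $|v|=\rho$, the point $(vz_V,y)$ has norm at most $C\sqrt w$, so this polynomial is bounded there by $C^w\|P\|_*$. Cauchy's estimate gives
$$|P_1(z_V,y)|\le(w+1)\rho^{-\delta w}C^w\|P\|_*.\tag{19}$$
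Inequalities (18) and (19) yield $\|P\|_q\le C^w(D/w)^{\delta w+1}\|P\|_*$. Since $\|P\|_p\le\Gamma\|P\|_q$, the theorem follows. ∎
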